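\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\Pb}{{\mathbf{Pr}}}
\newcommand{\E}{{\mathbf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Chernoff Bound as a Probability Density for Sums of Bounded Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a sum of independent random vectors in $\R^d$, each with support of Euclidean diameter at most one, and let $\Lambda^*$ be the Cram\'er transform of $S$. We normalize the Chernoff function $\exp\{-\Lambda^*\}$ to a probability density on the affine hull of the support of $S$. We prove that a vector $Y$ with this density can be coupled with $S$ so that $|S-Y|\le Cd$ almost surely, where $C$ is an absolute constant. The order $d$ cannot be improved. Thus a single linear coefficient, the normalizing constant, gives upper and lower bounds for the probabilities of all Borel sets, up to an enlargement of the sets by $Cd$. The result is uniform in the number and the distributions of the summands and in the size of the deviation. As applications we obtain Gaussian tail bounds with linear coefficient one, up to the same enlargement.
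\end{abstract}

\section{Introduction}

\noindent
Let $X_1,\ldots,X_n$ be independent random vectors in $\R^d$, each with support of Euclidean diameter at most one, and let $S=X_1+\cdots+X_n$.

For trials with success probability $p$, Bernoulli \cite{Bern} divided the binomial probabilities into groups of equal length and compared neighboring groups. Hoeffding \cite{Hoef} proved by another method that
$$\Pb(|S/n-p|>\varepsilon)\le\alpha\exp\{-\beta\varepsilon^2n\}$$
with $\alpha=\beta=2$. Nikulin \cite{Nik} returned to the groups and obtained $\alpha=1$, with $\beta=2$ in Bernoulli's own setting and $\beta=2/(1+\varepsilon^2)$ when $np$ and $n\varepsilon$ are integers. He proposed to extend the method to arbitrary bounded variables. In his argument the exponent controls only ratios of probabilities, and the linear coefficient comes from the fact that the total mass is one. We ask how far this principle holds for general sums and general sets.

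The general exponential bound is due to Cram\'er \cite{Cram} and Chernoff \cite{Chern}. Put
$$\Lambda(\lambda)=\log\E e^{\ip{\lambda}{S}},\qquad
\Lambda^*(y)=\sup_\lambda\{\ip{\lambda}{y}-\Lambda(\lambda)\}.$$
Then $\Pb(S\in A)\le\sup_Ae^{-\Lambda^*}$ for closed convex $A$. The linear coefficient missing from this bound was found asymptotically for half-lines by Bahadur and Ranga Rao \cite{BR}. Talagrand \cite{Tal} and Fan, Grama and Liu \cite{FGL} estimated it for bounded real summands and deviations up to a small multiple of the variance. For the binomial law, Alfers and Dinges \cite{AD} and Zubkov and Serov \cite{ZS} showed that $\Lambda^*$ determines the whole distribution function up to a shift of the argument by one. This is the earlier result closest in form to ours.

For $d\ge2$ the missing coefficient depends on the geometry of $A$; see the asymptotic results of Ney \cite{Ney} and Iltis \cite{Ilt}. Saddlepoint approximations, which go back to Daniels \cite{Dan}, describe local probabilities under smoothness or lattice conditions. Without such conditions, Zaitsev \cite{Zai} compared $S$ with a Gaussian vector on all Borel sets enlarged by $r$, with an additive error $c(d)e^{-r/c(d)}$. Zhai \cite{Zhai} and Bonis \cite{Bon} obtained Gaussian couplings with sharp or nearly sharp mean square error. For events of probability $e^{-cn}$, however, a Gaussian approximation generally requires an enlargement of order $n$.

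We prove that for every Borel set $A$
\begin{equation}\label{eq:intro}
\Pb(S\in A)\le\frac1Z\int_{A^r}e^{-\Lambda^*(y)}\,dy,\qquad
\frac1Z\int_{A}e^{-\Lambda^*(y)}\,dy\le\Pb(S\in A^r),
\end{equation}
where $Z=\int e^{-\Lambda^*}$, $A^r=\{x:\operatorname{dist}(x,A)\le r\}$, and $r=Cd$ with an absolute constant $C$. Integrals are taken over the affine hull of the support of $S$. There is no additive or multiplicative error term, and $r$ does not depend on $n$. Hence the same inequalities cover the normal range, the large deviations and the edge of the support.

Section~\ref{sec:lemmas} contains a local estimate and a transport lemma. In Section~\ref{sec:smooth} we prove (\ref{eq:intro}) after Gaussian smoothing of both laws. Section~\ref{sec:general} removes the smoothing by a multidimensional comparison of neighboring groups and gives the main result, Theorem~\ref{th:main}. Section~\ref{ssec:opt} shows that the order of $r$ is optimal, and Section~\ref{ssec:rel} derives bounds with $\alpha=1$.

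\section{Main lemmas and definitions}\label{sec:lemmas}

We assume that $S$ is not concentrated on a hyperplane; otherwise we translate the summands and pass to a subspace. Then $0<Z<\infty$. Let $\mu$ be the law of $S$ and $\nu=e^{-\Lambda^*}/Z$. We identify a measure with its density, and $B(x,r)$ denotes a closed ball.

Let $W(\eta,\eta')$ be the least $r$ for which there are $U\sim\eta$ and $U'\sim\eta'$ with $|U-U'|\le r$ almost surely. This distance satisfies the triangle inequality, is lower semicontinuous under weak convergence, and does not increase when both laws are convolved with the same law. We use two known results.

\emph{Strassen's theorem} \cite{Str}: $W(\eta,\eta')\le r$ if and only if $\eta(A)\le\eta'(A^r)$ for all closed $A$.

\emph{The superposition principle} \cite[Theorem 8.2.1]{AGS}: suppose that a weakly continuous curve of probability measures solves $\partial_t\rho_t+\dv(\rho_tV_t)=0$ in distributions on a finite interval, with a bounded Borel field $V$. Then there is a random absolutely continuous curve with $\dot y_t=V_t(y_t)$ almost everywhere and $y_t\sim\rho_t$ for every $t$.

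Write $\E_\lambda$ for expectation with the weight $e^{\ip{\lambda}{S}-\Lambda(\lambda)}$. Under this weight the $X_i$ remain independent. Put
$$\ell_i(\lambda)=\log\E e^{\ip{\lambda}{X_i}},\qquad\Gamma_i=\nabla^2\ell_i.$$
Since $|X_i-\E_\lambda X_i|\le1$, we have $\tr\Gamma_i\le1$. The formulas for the third and fourth cumulants give, for unit vectors $e,e'$,
\begin{equation}\label{eq:cum}
\pm\partial_e\Gamma_i\le\Gamma_i,\qquad
\pm\partial_e\partial_{e'}\Gamma_i\le4\Gamma_i,\qquad
\Gamma_i(\lambda')\le e^{|\lambda-\lambda'|}\Gamma_i(\lambda).
\end{equation}
The last inequality follows from the first. This property is a form of self-concordance; see \cite{Bach}.

Let $s=Md$, where $M\ge48$ will be chosen later, and let $\gamma$ be the normal law with mean zero and covariance $sI$. The letter $C$ and the symbol $O$ refer to absolute constants, which \emph{do not depend on $M$} until Section~\ref{sec:general}. For $T\subset N=\{1,\ldots,n\}$ put
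$$\Phi_T(\lambda)=\frac s2|\lambda|^2+\sum_{i\in T}\ell_i(\lambda),\qquad
\Gamma_T=\sum_{i\in T}\Gamma_i,\qquad H_T=\nabla^2\Phi_T=sI+\Gamma_T,$$
$$f_T=e^{-\Phi_T^*},\qquad\nu_T=f_T\Big/\!\int f_T,\qquad
\lambda_T=\nabla\Phi_T^*=(\nabla\Phi_T)^{-1}.$$
The map $\lambda_T$ is $1/s$-Lipschitz, and $\nu_\emptyset=\gamma$. Let $\pi_T$ be the image of $\nu_T$ under $\lambda_T$. Let $\mu_i$ be the law of $X_i$, and let $p_T$ be the convolution of $\gamma$ with all $\mu_i$, $i\in T$.

Strong convexity of $\Phi_T$ gives
\begin{equation}\label{eq:breg}
\Phi_T^*(y')-\Phi_T^*(y)-\ip{\lambda_T(y)}{y'-y}\ge\frac s2|\lambda_T(y')-\lambda_T(y)|^2.
\end{equation}
If $J$ is convex with minimum value $0$, then dilation about a minimizer gives
\begin{equation}\label{eq:dil}
\int e^{-J}\le\kappa^d\int e^{-\kappa J},\qquad\kappa\ge1.
\end{equation}
Therefore $\int e^{s|\lambda|^2/4}d\pi_T\le\int e^{\Phi_T^*/2}d\nu_T\le2^d$, and Jensen's inequality yields
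\begin{equation}\label{eq:pi}
\int e^{2|\lambda|}\,d\pi_T\le e\int e^{|\lambda|^2}d\pi_T\le2e.
\end{equation}
We call a function $F\ge0$ \emph{admissible} if $F(\lambda')\le e^{|\lambda-\lambda'|}F(\lambda)$ for all $\lambda,\lambda'$.

The upper bound in the first lemma follows Esseen's method \cite{Ess}. The lower bound uses a feedback rule similar to the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}.

\begin{lemma}\label{lm:local}
Suppose that $\xi_1,\ldots,\xi_n$ are independent centered vectors with supports of diameter at most one. Let $\xi$ be their sum and $\Gamma$ its covariance. Then
$$\Big|\log\E e^{-|\xi|^2/(2s)}+\tfrac12\log\det(I+\Gamma/s)\Big|\le Cd.$$
\end{lemma}
\textit{Proof:}
In this proof $\Gamma_k$ is the covariance of $\xi_k$.

\emph{Upper bound.} The function $\chi(x)=\int_{-1}^1(1-|t|)e^{-t^2/2}e^{itx}dt$ is the convolution of the standard normal density with the even nonnegative function $2(1-\cos x)/x^2$. Hence $\chi(x)\ge\chi(0)e^{-x^2/2}$. If $|\theta|\le1$ and $\xi_k'$ is an independent copy of $\xi_k$, then
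$$|\E e^{i\ip{\theta}{\xi_k}}|^2=\E\cos\ip{\theta}{\xi_k-\xi'_k}\le1-\tfrac23\ip{\theta}{\Gamma_k\theta}.$$
Apply $\chi$ to each coordinate of $\xi/\sqrt s$ and multiply. As $s\ge d$, we get
$$\E e^{-|\xi|^2/(2s)}\le C^d\int_{[-1,1]^d}e^{-|t|^2/2-\ip{t}{\Gamma t}/(3s)}dt\le C^d\det(I+\Gamma/s)^{-1/2}.$$

\emph{Lower bound.} Put
$$H_k=sI+\Gamma_1+\cdots+\Gamma_k,\qquad\|x\|_k^2=\ip{x}{H_k^{-1}x},\qquad\tau_k=\E\|\xi_k\|_k^3.$$
Since $\Gamma_k\le H_{k-1}$, we have
\begin{equation}\label{eq:tel}
\|x\|_{k-1}^2\le2\|x\|_k^2,\qquad H_{k-1}^{-1}\Gamma_kH_{k-1}^{-1}\le2(H_{k-1}^{-1}-H_k^{-1}).
\end{equation}
Jensen's inequality gives $\|x\|_k^3\le|x|\ip{x}{H_k^{-3/2}x}$. By convexity of $H\mapsto\tr H^{-1/2}$,
\begin{equation}\label{eq:tau}
\sum_k\tau_k\le\sum_k\tr(H_k^{-3/2}\Gamma_k)\le2\sum_k\big(\tr H_{k-1}^{-1/2}-\tr H_k^{-1/2}\big)\le2d.
\end{equation}

We define a new law $Q$ by drawing $\xi_n,\ldots,\xi_1$ in this order, starting from $\theta_n=0$. Step $k$ is \emph{active} if $|\theta_k|\le1/2$. At an active step we draw $\xi_k$ with density $1+\ip{\theta_k}{x}$ relative to its original law, and put
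$$\zeta_k=\xi_k-\Gamma_k\theta_k,\qquad\theta_{k-1}=\theta_k-H_{k-1}^{-1}\zeta_k.$$
At any other step we use the original law and put $\theta_{k-1}=\theta_k$.

At an active step $\zeta_k$ is conditionally centered, $|\zeta_k|\le1$, and its conditional covariance is at most $\frac32\Gamma_k$. Thus $\theta_n,\ldots,\theta_0$ is a martingale. By (\ref{eq:tel}), the martingale $\ip{\theta_j}{x}$, $j=n,\ldots,k$, has predictable variation at most $3\|x\|_k^2$. Its increments are at most $\|x\|_k$ in absolute value. The Burkholder--Rosenthal inequality \cite{Bur} gives
\begin{equation}\label{eq:third}
\E_Q|\ip{\theta_k}{x}|^3\le C\|x\|_k^3.
\end{equation}
Also $\E_Q|\theta_0|^2\le3d/s$. By Doob's inequality, all steps are active with probability at least $1-12/M\ge3/4$.

Put $a_k=\ip{\theta_k}{\xi_k}$, $b_k=\ip{\theta_k}{\Gamma_k\theta_k}$, $q_k=\ip{\theta_k}{H_k\theta_k}$ and $t_k=\tr(H_{k-1}^{-1}\Gamma_k)$. At an active step,
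$$H_{k-1}\theta_{k-1}=H_k\theta_k-\xi_k,\qquad2a_k=q_k-q_{k-1}+b_k+\|\zeta_k\|_{k-1}^2.$$
If all steps are active, then $q_0=|\xi|^2/s$ and the log-density of $Q$ is $L=\sum_k\log(1+a_k)$. Using $\log(1+a)\le a-a^2/2+a^3/3$, we obtain on this event
\begin{equation}\label{eq:llr}
L+\frac{|\xi|^2}{2s}\le\frac12\sum_kt_k+\sum_kR_k,
\end{equation}
where $R_k=\frac12(\|\zeta_k\|_{k-1}^2-t_k)+\frac12(b_k-a_k^2)+\frac13|a_k|^3$ at active steps, and $R_k=0$ otherwise.

At an active step, the conditional mean and variance of $R_k$ are bounded above, respectively, by the integrals of
$$C\big(|\ip{\theta_k}{x}|\,\|x\|_k^2+|\ip{\theta_k}{x}|^3\big)
\quad\mbox{and}\quad
C\big(\|x\|_k^4+\ip{\theta_k}{x}^4\big)$$
against the original law of $\xi_k$. Here $\|x\|_k\le1$ and $|\ip{\theta_k}{x}|\le1$, so by (\ref{eq:third}) both bounds have expectation at most $C\tau_k$. It follows from (\ref{eq:tau}) that $\E_Q(\sum_kR_k)_+\le Cd$. Moreover,
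$$t_k\le\log\frac{\det H_k}{\det H_{k-1}}+\frac{t_k^2}2,\qquad t_k^2\le C\tau_k.$$
By Markov's inequality and (\ref{eq:llr}), with $Q$-probability at least $1/2$,
$$L+|\xi|^2/(2s)\le\tfrac12\log\det(I+\Gamma/s)+Cd.$$
It remains to use $\E e^{-|\xi|^2/(2s)}=\E_Qe^{-L-|\xi|^2/(2s)}$.
$\blacksquare$

\begin{lemma}\label{lm:dens}
Define $\psi_T$ and $\psi$ by $p_T=f_T\,e^{\psi_T\circ\lambda_T}$ and $\nu*\gamma=f_N\,e^{\psi\circ\lambda_N}$. Then
$$|\psi_T(\lambda)-\psi_T(\lambda')|\le Cd(1+|\lambda-\lambda'|),\qquad
|\psi(\lambda)-\psi(\lambda')|\le d|\lambda-\lambda'|.$$
\end{lemma}
\textit{Proof:}
Let $S_T=\sum_{i\in T}X_i$. Expanding the square in the Gaussian kernel at the point $\nabla\Phi_T(\lambda)=s\lambda+\E_\lambda S_T$ gives
$$e^{\psi_T(\lambda)}=(2\pi s)^{-d/2}\,\E_\lambda\exp\{-|S_T-\E_\lambda S_T|^2/(2s)\}.$$
The first claim follows from Lemma~\ref{lm:local}, because $\log\det H_T$ is $d$-Lipschitz by (\ref{eq:cum}).

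The same expansion gives
$$e^{\psi(\lambda)}=Z^{-1}(2\pi s)^{-d/2}\int\exp\{-D_\lambda^*(u)-|u|^2/(2s)\}\,du,$$
where
$$D_\lambda(\theta)=\Lambda(\lambda+\theta)-\Lambda(\lambda)-\ip{\theta}{\nabla\Lambda(\lambda)}
=\int_0^1(1-t)\ip{\theta}{\Gamma_N(\lambda+t\theta)\theta}\,dt.$$
With $\kappa=e^{|\lambda-\lambda'|}$, (\ref{eq:cum}) gives $D_{\lambda'}\le\kappa D_\lambda$. Hence $D_{\lambda'}^*(\kappa u)\ge\kappa D_\lambda^*(u)\ge D_\lambda^*(u)$. A change of variables shows that $e^{\psi(\lambda')}\le\kappa^de^{\psi(\lambda)}$.
$\blacksquare$

The next lemma converts a perturbation that is Lipschitz in $\lambda$ into a displacement in $y$. Perturbations that are Lipschitz in $y$ are treated in \cite{KMP}. We use the mirror Langevin diffusion, whose contraction properties were studied in \cite{ZPFP,Chewi}.

\begin{lemma}\label{lm:diff}
Let $T\subset N$.

(a) If $\varphi$ is $d$-Lipschitz and $\int e^\varphi d\pi_T=1$, then $W(\nu_T,\nu_Te^{\varphi\circ\lambda_T})\le Cd$.

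(b) Suppose that $g$ and all its derivatives are bounded, $\int g\,d\pi_T=0$, and $|\nabla g|\le F$ with $F$ admissible. Then there is a bounded continuous field $v$ such that, in distributions,
$$\nu_T\cdot(g\circ\lambda_T)=-\dv\big(\nu_T\cdot(v\circ\lambda_T)\big),\qquad
|v(\lambda)|\le C\int_0^\infty e^{-t/2}F(e^{-t}\lambda)\,dt.$$
\end{lemma}
\textit{Proof:}
Write $H=H_T$, and let $P_t$ be the semigroup of
$$d\Theta_t=-\Theta_t\,dt+\sqrt2\,H(\Theta_t)^{-1/2}dB_t,\qquad\Theta_0=\lambda,$$
where $B_t$ is a Brownian motion. All derivatives of the coefficients are bounded. So if $g$ and all its derivatives are bounded, the same is true of $g_t=P_tg$, and
$\partial_tg_t=\tr(H^{-1}\nabla^2g_t)-\ip{\lambda}{\nabla g_t}$.
Since $\nabla\log\nu_T=-\lambda_T$ and $\nabla\lambda_T=H^{-1}\circ\lambda_T$, this reads
\begin{equation}\label{eq:kolm}
\partial_t\big(\nu_T\cdot(g_t\circ\lambda_T)\big)=\dv\big(\nu_T\cdot((\nabla g_t)\circ\lambda_T)\big).
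\end{equation}
In particular $\int g_t\,d\pi_T$ is constant.

For $R=H^{1/2}$ and a unit vector $e$,
$$\partial_eH^{-1/2}=-\int_0^\infty e^{-uR}\,R^{-1}(\partial_eH)R^{-1}\,e^{-uR}\,du.$$
By (\ref{eq:cum}), its operator norm is at most $1/(2\sqrt s)$. Let $\Delta_t$ be the derivative of $\Theta_t$ with respect to $\lambda$ in a unit direction. For $p=d+1$, It\^o's formula gives
$$\frac{d}{dt}\E|\Delta_t|^p\le p\Big(-1+\frac{d+p-2}{4s}\Big)\E|\Delta_t|^p\le-\frac p2\,\E|\Delta_t|^p.$$
By H\"older's inequality, with $q=1+1/d\le2$,
\begin{equation}\label{eq:grad}
|\nabla g_t(\lambda)|\le e^{-t/2}\big(\E|\nabla g(\Theta_t)|^q\big)^{1/q}.
\end{equation}

The vector $U_t=\Theta_t-e^{-t}\lambda=\sqrt2\int_0^te^{u-t}H(\Theta_u)^{-1/2}dB_u$ satisfies $\E e^{\ip{a}{U_t}}\le e^{|a|^2/(2s)}$. Averaging over a normal vector $a$ with covariance $sI/2$ gives $\E e^{s|U_t|^2/4}\le2^{d/2}$. Hence $\E e^{2d|U_t|}\le2^{d/2}e^{4d^2/s}\le e^{2d}$, and by Jensen's inequality
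\begin{equation}\label{eq:U}
\E e^{b|U_t|}\le e^b,\qquad0\le b\le2d.
\end{equation}

To prove (b), note that (\ref{eq:grad}) and (\ref{eq:U}) give $|\nabla g_t(\lambda)|\le e^{1-t/2}F(e^{-t}\lambda)$. The Lipschitz constant of $g_t$ tends to zero exponentially and its mean is zero, so $g_t\to0$ pointwise and boundedly. Integrate (\ref{eq:kolm}) in $t$ and take $v=\int_0^\infty\nabla g_t\,dt$.

To prove (a), we may assume, by truncation, mollification and lower semicontinuity of $W$, that $\varphi$ and all its derivatives are bounded. Take $g=e^\varphi$ and put
$$k(a)=\log\E\exp\{a(\varphi(\Theta_t)-\varphi(e^{-t}\lambda))\}.$$
By (\ref{eq:U}), $|k(1)|\le d$ and $|k(2)|\le2d$. Convexity gives $k(q)\le k(1)+3$, and so $k(q)/q\le k(1)+4$. Now (\ref{eq:grad}) yields $|\nabla\log g_t|\le e^4d\,e^{-t/2}$. By (\ref{eq:kolm}), the probability densities $\nu_T\cdot(g_t\circ\lambda_T)$ solve a continuity equation with speed at most $e^4d\,e^{-t/2}$. They converge to $\nu_T$, and the superposition principle completes the proof.
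$\blacksquare$

\section{Smoothed case}\label{sec:smooth}

We replace the summands one at a time, as in Lindeberg's method, but in random order. A termwise estimate of the replacement errors would grow like $\log n$. The random order allows us to add the errors over all possible next summands, and their leading terms then nearly cancel. What remains is measured by
$$F_T=s\tr(H_T^{-2}\Gamma_T)=\sum_{j=1}^d\frac{s\,h_j(T)}{(s+h_j(T))^2},$$
where $h_1(T)\ge\cdots\ge h_d(T)$ are the eigenvalues of $\Gamma_T(\lambda)$. By (\ref{eq:cum}), each $h_j(T)$ is an admissible function of $\lambda$, and therefore so is $F_T$.

\begin{lemma}\label{lm:step}
For $i\in T$ we have $\frac12\nu_T\le\nu_{T\setminus i}*\mu_i\le2\nu_T$. Moreover,
$$\sum_{i\in T}(\nu_T-\nu_{T\setminus i}*\mu_i)=\nu_T\cdot(g_T\circ\lambda_T),$$
where $g_T$ and all its derivatives are bounded, $\int g_T\,d\pi_T=0$, and
$$|\nabla g_T(\lambda)|\le C(F_T(\lambda)+F_T(0)).$$
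\end{lemma}
\textit{Proof:}
Fix $i\in T$ and write $H=H_{T\setminus i}$. Let $J=J(\lambda,u)$ be the Legendre transform in $\theta$ of
$$\Phi_{T\setminus i}(\lambda+\theta)-\Phi_{T\setminus i}(\lambda)-\ip{\theta}{\nabla\Phi_{T\setminus i}(\lambda)}
=\int_0^1(1-t)\ip{\theta}{H(\lambda+t\theta)\theta}\,dt.$$
For $\lambda=\lambda_T(y)$ and $u=\E_\lambda X_i-X_i$ we have
$$\Phi_{T\setminus i}^*(y-X_i)=\Phi_T^*(y)-\ip{\lambda}{X_i}+\ell_i(\lambda)+J(\lambda,u).$$
Consequently,
$$f_{T\setminus i}*\mu_i=f_T\cdot(r_i\circ\lambda_T),\qquad r_i(\lambda)=\E_\lambda e^{-J(\lambda,u)}.$$
As $0\le J\le|u|^2/(2s)$, we have $1/2\le r_i\le1$. Put $c_i=1/\!\int r_i\,d\pi_T$. Then $\nu_{T\setminus i}*\mu_i=c_i\nu_T\cdot(r_i\circ\lambda_T)$. This proves the first claim and identifies
$$g_T=\sum_{i\in T}(1-c_ir_i),$$
which has mean zero. Its derivatives are bounded because $H\ge sI$ and all derivatives of $H$ are bounded.

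We now expand $r_i$. For $|u|\le1$ put
$$A=H(\lambda),\quad|x|_A^2=\ip{x}{Ax},\quad\theta=\nabla_uJ,\quad\theta_0=A^{-1}u,\quad\omega=|\theta_0|.$$
Then $|\theta|,\omega\le1/s$ and $|\theta_0|_A^2=\ip{\theta_0}{u}\le\omega$. From $u=\int_0^1H(\lambda+t\theta)\theta\,dt$ and (\ref{eq:cum}) we get $|\theta-\theta_0|_A\le2|\theta||\theta|_A$. Since $A\ge sI$, this implies successively
$$|\theta|_A\le2|\theta_0|_A,\qquad|\theta|\le2\omega,\qquad|\theta-\theta_0|_A\le C\omega^{3/2}.$$
Let $\partial_e$ denote a derivative in $\lambda$ in a unit direction; in $J$ it is taken at fixed $u$. The envelope formula and (\ref{eq:cum}) give
\begin{align*}
J&=\int_0^1t\ip{\theta}{H(\lambda+t\theta)\theta}\,dt=\tfrac12\ip{u}{A^{-1}u}(1+O(\omega)),\\
\partial_eJ&=-\int_0^1(1-t)\ip{\theta}{\partial_eH(\lambda+t\theta)\theta}\,dt
=-\tfrac12\ip{\theta_0}{(\partial_eA)\theta_0}+O(\omega^2).
\end{align*}
Therefore $w=e^{-J}-1+\frac12\ip{u}{A^{-1}u}$ satisfies
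$$|w|+|\partial_ew|\le C\omega^2,\qquad|\nabla_uw|_A\le C\omega^{3/2}.$$
Substitute $u=\E_\lambda X_i-X_i$. The full derivative of $\E_\lambda w$ in direction $e$ equals
$$\E_\lambda\big[-\ip{e}{u}w+\partial_ew+\ip{\nabla_uw}{\Gamma_ie}\big].$$
Since $|A^{-1/2}\Gamma_ie|\le\E_\lambda|A^{-1/2}u|\le\E_\lambda\omega^{1/2}$, this derivative is $O(\E_\lambda\omega^2)$.

Put $t_i=\tr(H_T^{-1}\Gamma_i)$ and $\delta_i=\tr(H_T^{-2}\Gamma_i)$. Then
$$t_i^2\le\delta_i\le t_i,\qquad|\nabla t_i|\le2t_i,\qquad\E_\lambda\omega^2\le4\delta_i.$$
The first inequality uses $t_i\le\E_\lambda|H_T^{-1}u|$, and the last uses $A^{-1}=(I+A^{-1}\Gamma_i)H_T^{-1}$. Furthermore,
$$\tr(A^{-1}\Gamma_i)-t_i=\tr(A^{-1}\Gamma_iH_T^{-1}\Gamma_i)$$
has gradient $O(t_i^2)$. Indeed, choose coordinates in which $H_T=I$ at the point considered. There the two inverse matrices and their derivatives $\partial_e$ have operator norm at most $2$, while $\Gamma_i$ and $\partial_e\Gamma_i$ have trace norm at most $t_i$. Since $r_i=1-\frac12\tr(A^{-1}\Gamma_i)+\E_\lambda w$, we conclude that
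\begin{equation}\label{eq:ri}
|\nabla(r_i+t_i/2)|\le C\delta_i,\qquad|\nabla r_i|\le Ct_i,\qquad0\le1-r_i\le Ct_i.
\end{equation}

The cancellation comes from the identity
$$\sum_{i\in T}t_i=d-s\tr H_T^{-1}.$$
By (\ref{eq:cum}), the gradient of the right side has length at most $F_T$. Also $\sum_i\delta_i=F_T/s$. Hence $|\nabla\sum_ir_i|\le CF_T$. Finally, $t_i(\lambda)\le e^{2|\lambda|}t_i(0)$, so (\ref{eq:pi}) and (\ref{eq:ri}) give $0\le c_i-1\le Ct_i(0)$. Thus
$$\sum_i(c_i-1)|\nabla r_i(\lambda)|\le C\sum_it_i(0)t_i(\lambda)\le C(F_T(0)+F_T(\lambda)).\quad\blacksquare$$

Put $q_T=\nu_T*p_{N\setminus T}$. Let $\hat\lambda(y)$ be the solution of $2s\lambda+\nabla\Lambda(\lambda)=y$. The map $\hat\lambda$ is $1/(2s)$-Lipschitz.

\begin{lemma}\label{lm:post}
If $F$ is admissible, then for all $T$ and $y$,
$$\int F(\lambda_T(u))\,\nu_T(u)\,p_{N\setminus T}(y-u)\,du\le CF(\hat\lambda(y))\,q_T(y).$$
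\end{lemma}
\textit{Proof:}
Write $\lambda=\hat\lambda(y)$, $a=|\lambda_T(u)-\lambda|$ and $b=|\lambda_{N\setminus T}(y-u)-\lambda|$. The convex function $\Phi_T^*(u)+\Phi_{N\setminus T}^*(y-u)$ is minimal at $u=\nabla\Phi_T(\lambda)$. Let $J(u)$ be its excess over the minimum. By (\ref{eq:breg}), $J\ge s(a^2+b^2)/2$. By Lemma~\ref{lm:dens},
$$|\psi_{N\setminus T}(\lambda_{N\setminus T}(y-u))-\psi_{N\setminus T}(\lambda)|\le Cd(1+b)\le C'd+J/4.$$
Let $u$ have density $\nu_T(u)p_{N\setminus T}(y-u)/q_T(y)$. Then (\ref{eq:dil}) gives
$$\E e^{sa^2/8}\le\E e^{J/4}\le e^{2C'd}\,\frac{\int e^{-J/2}}{\int e^{-5J/4}}\le e^{Cd}.$$
Since $s/8\ge d$, Jensen's inequality gives $\E e^{a^2}\le C$. Hence $\E e^a\le C$, and the claim follows from admissibility.
$\blacksquare$

Write $h_j=h_j(N)$, and define the admissible function
$$G_t=\sum_{j=1}^d\min\Big\{\frac{th_j}{s},\frac{s}{th_j}\Big\},\qquad0<t\le1.$$
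For every $\lambda$, direct integration gives
\begin{equation}\label{eq:G}
\int_0^1G_t(\lambda)\,\frac{dt}t\le2d.
\end{equation}

\begin{lemma}\label{lm:subset}
Suppose that $T\subset N$ is random and that, for each $i$, the conditional probability of $i\in T$ given $T\setminus\{i\}$ lies between $t/2$ and $2t$. Then $\E F_T(\lambda)\le6G_t(\lambda)$ for every $\lambda$.
\end{lemma}
\textit{Proof:}
Let $k$ be the number of indices with $th_j>s$, and let $P$ be the projection onto the last $d-k$ eigenvectors of $\Gamma_N$. By the variational principle for eigenvalues, $\sum_{j>k}h_j(T)\le\tr(P\Gamma_T)$. So the terms of $F_T$ with $j>k$ have total expectation at most $2t\sum_{j>k}h_j/s$.

Fix $j\le k$. By revealing the indices successively, we can construct $T_0\subset T$ that contains each index independently with probability $t/2$. Let $A_i$ be the compression of $\Gamma_N^{-1/2}\Gamma_i\Gamma_N^{-1/2}$ to the span of the first $j$ eigenvectors of $\Gamma_N$. Then $\sum_{i\in N}A_i=I$ and $0\le A_i\le I/h_j$ on this space. Hence
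$$\E\tr\Big(\sum_{i\in T_0}A_i-\frac t2I\Big)^2\le\frac t2\sum_{i\in N}\tr A_i^2\le\frac{tj}{2h_j}.$$
By Chebyshev's inequality, $h_j(T)\ge th_j/4$ outside an event of probability at most $8j/(th_j)\le8s/(th_j)$. The $j$th term of $F_T$ is at most $\min\{1/4,s/h_j(T)\}$, so its expectation is at most $6s/(th_j)$.
$\blacksquare$

\begin{theorem}\label{th:smooth}
Suppose that $s=Md$, where $M$ is a sufficiently large absolute constant. Then
$$W(\mu*\gamma*\gamma,\ \nu*\gamma*\gamma)\le Cd.$$
\end{theorem}
\textit{Proof:}
By Lemmas~\ref{lm:dens} and \ref{lm:diff}(a), $W(\nu*\gamma,\nu_N)\le Cd$. It remains to compare $q_\emptyset=\mu*\gamma*\gamma$ with $q_N=\nu_N*\gamma$. These are the endpoints of the curve
$$\rho_t=\sum_Tw_t(T)\,q_T,\qquad w_t(T)=t^{|T|}(1-t)^{n-|T|},\qquad0\le t\le1.$$
For $0<t<1$, Lemma~\ref{lm:step} gives
$$\partial_t\rho_t=\frac1t\sum_Tw_t(T)\sum_{i\in T}(q_T-q_{T\setminus i})
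=\frac1t\sum_Tw_t(T)\,\big(\nu_T\cdot(g_T\circ\lambda_T)\big)*p_{N\setminus T}.$$

For admissible $F$, the function
$$\overline F(\lambda)=F(0)+\int_0^\infty e^{-u/2}F(e^{-u}\lambda)\,du$$
is also admissible. Lemma~\ref{lm:diff}(b), applied to $g_T$, gives a field $v_T$ with $|v_T|\le C\overline F_T$. Thus $\partial_t\rho_t+\dv(\rho_tV_t)=0$, where
$$V_t=\frac1{t\rho_t}\sum_Tw_t(T)\,\big(\nu_T\cdot(v_T\circ\lambda_T)\big)*p_{N\setminus T}.$$
By Lemma~\ref{lm:post},
$$|V_t(y)|\le\frac Ct\sum_T\frac{w_t(T)q_T(y)}{\rho_t(y)}\,\overline F_T(\hat\lambda(y)).$$
The weights in this sum form a probability distribution on subsets of $N$. By Lemma~\ref{lm:step}, $1/2\le q_{T\setminus i}/q_T\le2$, so this distribution satisfies the hypothesis of Lemma~\ref{lm:subset}. Therefore
$$|V_t(y)|\le C_1\overline G_t(\hat\lambda(y))/t,$$
where $C_1$ does not depend on $M$. In particular $V$ is bounded, since $G_t\le tn/s$.

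Consider any integral curve of $V$. As long as $|y_t-y_0|\le2s$, we have $|\hat\lambda(y_t)-\hat\lambda(y_0)|\le1$. During this time, admissibility and (\ref{eq:G}) give
$$|y_t-y_0|\le eC_1\int_0^1\overline G_u(\hat\lambda(y_0))\,\frac{du}u\le6eC_1d.$$
Choose $M>3eC_1$. Then the curve never reaches distance $2s$ from $y_0$, and the estimate holds up to $t=1$. The superposition principle gives $W(\rho_0,\rho_1)\le6eC_1d$.
$\blacksquare$

\section{General case}\label{sec:general}

The Gaussian noise is unbounded, so it cannot be removed by the triangle inequality. We condition on the smoothed vectors instead. The conditional laws are concentrated at scale $d$, and at this scale they can be compared in Bernoulli's manner: each group of outcomes is much less probable than a nearby group closer to the center.

\begin{lemma}\label{lm:groups}
Let $a\ge d$, and let $K$ be a smooth function with $K(0)=0$ and $0\le\nabla^2K\le aI$. Suppose that each of two probability measures $\eta=\eta_1,\eta_2$ satisfies, for all $\theta\in\R^d$:

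(i) $\big|\log\int e^{\ip{\theta}{x}}\eta(dx)-K(\theta)\big|\le a(1+|\theta|)$;

(ii) the probability measure proportional to $e^{\ip{\theta}{x}}\eta(dx)$ gives mass at least $1/2$ to $B(\nabla K(\theta),a)$.

\noindent Then $\eta_1(A)\le\eta_2(A^{14a})$ for every Borel set $A$.
\end{lemma}
\textit{Proof:}
Translate so that $\nabla K(0)=0$. Then $K^*(x)-|x|^2/(2a)$ is convex, nonnegative and zero at the origin. Hence it is nondecreasing along rays from the origin.

By (i), the exponential Markov inequality and convex duality,
\begin{equation}\label{eq:up}
\eta_1(B(x,a))\le\inf_\theta e^{a+K(\theta)-\ip{\theta}{x}+2a|\theta|}=e^{a-K^*(x')},
\end{equation}
where $x'$ minimizes $K^*$ on $B(x,2a)$.

If $K^*(y)<\infty$, then $\ip{\theta}{y}-K(\theta)-2a|\theta|$ attains its maximum at some $\theta$. At that point $|y-\nabla K(\theta)|\le2a$ and $\ip{\theta}{y-\nabla K(\theta)}=2a|\theta|$. By (i) and (ii),
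\begin{equation}\label{eq:low}
\eta_2(B(y,3a))\ge\tfrac12e^{K(\theta)-a-2a|\theta|-\ip{\theta}{\nabla K(\theta)}}\ge\tfrac12e^{-a-K^*(y)}.
\end{equation}

Let $|x|\ge7a$ and $\eta_1(B(x,a))>0$. Then $|x'|\ge5a$ and $K^*(x')<\infty$. Move $x'$ a distance $5a$ towards the origin, and call the resulting point $y$. Then $K^*(x')-K^*(y)\ge25a/2$. Combining (\ref{eq:up}) and (\ref{eq:low}), we get
$$\eta_1(B(x,a))\le2e^{-10a}\,\eta_2(B(x,10a)).$$

Suppose first that $A\subset\{|x|\ge7a\}$. Sum the last inequality over a maximal $a$-separated subset of $A$. The small balls cover $A$. By comparison of volumes, no point lies in more than $21^d$ of the large balls. Since $2\cdot21^de^{-10a}\le1$, we obtain $\eta_1(A)\le\eta_2(A^{10a})$. The same holds with $\eta_1$ and $\eta_2$ exchanged.

If $A$ meets $\{|x|<7a\}$, then $D=\R^d\setminus A^{14a}$ lies in $\{|x|\ge7a\}$. Hence $\eta_2(D)\le\eta_1(D^{10a})\le1-\eta_1(A)$, which is the required inequality.
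$\blacksquare$

We can now prove the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $C_0$ with the following property. Suppose that $S$ is a sum of finitely many independent random vectors in $\R^d$, each with support of Euclidean diameter at most one. Let $Y$ have density proportional to $e^{-\Lambda^*}$ on the affine hull of the support of $S$. Then $S$ and $Y$ can be coupled so that
$$|S-Y|\le C_0d\quad\mbox{almost surely.}$$
Therefore, (\ref{eq:intro}) holds for every Borel set $A$ with $r=C_0d$.
\end{theorem}
\textit{Proof:}
Fix $M$ as in Theorem~\ref{th:smooth} and then double it, so that $\gamma*\gamma$ becomes $\gamma$. Lemma~\ref{lm:dens} remains valid, and constants may now depend on this fixed $M$. There are coupled vectors $U\sim\mu*\gamma$ and $U'\sim\nu*\gamma$ with $|U-U'|\le R=Cd$.

For $\eta\in\{\mu,\nu\}$, let $\eta^w$ be the probability measure proportional to $e^{-|x-w|^2/(2s)}\eta(dx)$. By Bayes' formula, $\mu=\E\mu^U$ and $\nu=\E\nu^{U'}$. Tilting $\eta^w$ by $e^{\ip{\theta}{x}}$ gives $\eta^{w+s\theta}$, and
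$$\log\int e^{\ip{\theta}{x}}\eta^w(dx)=\ip{\theta}{w}+\frac s2|\theta|^2+\log\frac{(\eta*\gamma)(w+s\theta)}{(\eta*\gamma)(w)}.$$
By Lemma~\ref{lm:dens}, this differs by at most $Cd(1+|\theta|)$ from
$$K_w(\theta)=\ip{\theta}{w}+\frac s2|\theta|^2-\Phi_N^*(w+s\theta)+\Phi_N^*(w).$$
Put $z(w)=w-s\lambda_N(w)$. Its derivative $I-sH_N^{-1}$ lies between $0$ and $I$. So $z$ is $1$-Lipschitz, $\nabla K_w(\theta)=z(w+s\theta)$, and $0\le\nabla^2K_w\le sI$.

For unit vectors $\theta$ it follows that $\int e^{\ip{\theta}{x-z(w)}}\eta^w(dx)\le e^{Cd}$. A union bound over a $1/2$-net of the sphere with at most $5^d$ points gives
$$\eta^w(B(z(w),Cd))\ge1/2\qquad\mbox{for every }w.$$

If $|w-w'|\le R$, then $|\nabla K_w-\nabla K_{w'}|\le R$, and hence $|K_w(\theta)-K_{w'}(\theta)|\le R|\theta|$. Thus $\mu^w$ and $\nu^{w'}$ both satisfy the hypotheses of Lemma~\ref{lm:groups}, with $K=K_w$ and $a$ a sufficiently large absolute multiple of $d$. Consequently,
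$$\mu(A)=\E\mu^U(A)\le\E\nu^{U'}(A^{14a})=\nu(A^{14a})$$
for every closed $A$. Strassen's theorem gives the coupling.
$\blacksquare$

\begin{remark}
The construction of $Y$ commutes with invertible affine maps. So if the differences of points in each support lie in a centered ellipsoid $\mathcal E$, we can arrange $S-Y\in C_0d\,\mathcal E$. By John's theorem, Theorem~\ref{th:main} therefore holds for any norm, with $C_0d^{3/2}$ in place of $C_0d$.
\end{remark}

\subsection{Optimal order of the displacement}\label{ssec:opt}

\begin{proposition}
For every $d$ there is a sum $S$ as in Theorem~\ref{th:main} such that $\E|S-Y|\ge d/16$ under every coupling.
\end{proposition}
\textit{Proof:}
Let $e_1,\ldots,e_d$ be the standard basis. Put $v_1=e_1$ and $v_j=(e_1+e_j)/\sqrt2$ for $j\ge2$. Take $X_j=\xi_jv_j$, where the $\xi_j$ are independent Bernoulli variables with $p=1/100$. The $v_j$ are linearly independent, so $Y=\sum_jY_jv_j$, where each $Y_j$ has density on $[0,1]$ proportional to
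$$99^{-y}\cdot y^{-y}(1-y)^{-(1-y)}.$$
The second factor lies between $1$ and $2$. Hence
$$\E Y_j\ge\frac12\Big(\frac1{\log99}-\frac1{98}\Big)>0.1,$$
and $\E\ip{Y-S}{e_1}\ge0.09\,d/\sqrt2>d/16$.
$\blacksquare$

\subsection{Relations between bounds}\label{ssec:rel}

In this section $S$ satisfies the assumptions of Theorem~\ref{th:main} and is not concentrated on a hyperplane, and $r=C_0d$. The first corollary is immediate from the coupling. It is a form of the Laplace principle whose error does not grow with $n$.

\begin{corollary}
If $F:\R^d\to\R$ is $L$-Lipschitz, then
$$\Big|\log\E e^{F(S)}-\log\frac{\int e^{F-\Lambda^*}}{\int e^{-\Lambda^*}}\Big|\le Lr.$$
\end{corollary}

For $F(y)=nf(y/n)$ with $f$ Lipschitz and $d$ fixed, this determines $\E e^{nf(S/n)}$ up to a bounded factor. No assumption on the maximizers of $F-\Lambda^*$ is needed.

\begin{corollary}\label{cor:gauss}
Suppose that $\nabla^2\Lambda(\lambda)\le\Sigma$ for all $\lambda$, and let $G$ be a centered normal vector with covariance $\Sigma$.

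(a) If $\Sigma=vI$, then $\Pb(|S-\E S|>t+r)\le\Pb(|G|>t)$ for all $t\ge0$.

(b) If $S-\E S$ is symmetric, then $\Pb(S-\E S\notin A^r)\le\Pb(G\notin A)$ for every closed symmetric convex set $A$.
\end{corollary}
\textit{Proof:}
The density of $Y-\E S$ relative to the law of $G$ is proportional to
$$h(x)=\exp\{-\Lambda^*(\E S+x)+\tfrac12\ip{x}{\Sigma^{-1}x}\}.$$
By hypothesis, $h$ is log-concave with maximum at the origin, so it is nonincreasing along rays. In case (a) the direction of $G$ is independent of $|G|$. Thus $\E(h(G)\mid|G|)$ is a nonincreasing function of $|G|$, and $|Y-\E S|$ is stochastically smaller than $|G|$.

In case (b) the sets $\{h\ge u\}$ are closed, symmetric and convex. Royen's theorem \cite{Roy} states that $\Pb(G\in A\cap A')\ge\Pb(G\in A)\Pb(G\in A')$ for any two such sets. Integrating over $u$ gives $\Pb(Y-\E S\in A)\ge\Pb(G\in A)$. In both cases it remains to apply Theorem~\ref{th:main}.
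$\blacksquare$

In (a) one can always take $v=\frac14\sum_ic_i^2$, where $c_i\le1$ is the diameter of the support of $X_i$. For $d\le2$ the right side is then at most $\exp\{-2t^2/\sum_ic_i^2\}$, which corresponds to $\alpha=1$, $\beta=2$. For sums $\sum_i\pm v_i$ with independent fair signs and $|v_i|\le1/2$, part (b) applies with $\Sigma$ equal to the covariance of $S$. Without an enlargement, the best linear coefficient in this comparison is about $3.18$ already for $d=1$ \cite{BD}.

The last corollary extends the inequality between neighboring groups in \cite{Nik} to arbitrary bounded variables, at the price of widening one group. For $k=n\varepsilon$ the factor is $\exp\{-2\varepsilon^2n\}$.

\begin{corollary}
Suppose that $d=1$, $k>0$, and $A\subset[\E S+r,\infty)$ is a Borel set. Then
$$\Pb(S\in A+k)\le e^{-2k^2/n}\,\Pb(S\in A^{2r}).$$
\end{corollary}
\textit{Proof:}
Since $\Lambda''\le n/4$, we have $\Lambda^*(y+k)\ge\Lambda^*(y)+2k^2/n$ for $y\ge\E S$. Hence $\nu(A^r+k)\le e^{-2k^2/n}\nu(A^r)$. Apply both inequalities in (\ref{eq:intro}).
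$\blacksquare$

\section{Concluding remarks}

For independent summands with supports of diameter at most one, the normalized Chernoff function describes the whole distribution of the sum up to a displacement of order $d$. The linear coefficient for a particular set is obtained by integrating this function instead of maximizing it. We have not tried to compute $C_0$. The value given by the proof is large, so for small $n$ the result does not replace explicit bounds such as those of \cite{Nik,ZS}.

We do not know whether the displacement is of order $d$ for every norm. Nor do we know whether a corrected density achieves order $\sqrt d$ in the Euclidean norm. The uniform metric for empirical distribution functions, also proposed in \cite{Nik}, would require an estimate that does not depend on the dimension.

\end{document}
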